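\documentclass[preprint,aps]{revtex4-2}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cA}{{\cal A}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cO}{{\cal O}}
\newcommand{\cP}{{\cal P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\re}{\operatorname{Re}}
\begin{document}

\title{The transfer matrix limiting distribution of wide wires: error bounds polynomial in the channel number and an example of persistent correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The eigenvalues of $\ln TT^\dagger$, where $T$ is the transfer matrix of a disordered wire with $N$ channels, become jointly Gaussian as the length $L$ grows. We make this limit theorem effective in $N$ for three white noise models with time-reversal symmetry: randomly coupled chains at fixed disorder, their weak disorder limit, and the model of Mello and Tomsovic. The channels may be coupled along any connected graph, provided the total scattering rates are bounded and the forward rates on its sites and links are not too small. The Wasserstein distance to the Gaussian law is at most a polynomial in $N$ times $L^{-1/2}\ln^2(2+L)$. For the last two models we also bound the covariance matrix from below. If every channel scatters back into itself at a rate bounded below, it follows that the conductance is asymptotically log-normal for $L\ge N^{8+\varepsilon}$. For Mello--Tomsovic wires which in addition have strong forward scattering between all channels, we prove that the correlations between the Lyapunov exponents do not vanish as $N\to\infty$.
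\end{abstract}
\maketitle

\section{Introduction}

The transport properties of a phase coherent wire with $N$ channels and length $L$ are encoded in its transfer matrix $T_L$. We write the eigenvalues of $T_LT_L^\dagger$ as $e^{\pm\Gamma_m}$, with $0\le\Gamma_1\le\dots\le\Gamma_N$. The dimensionless conductance is $g=\sum_m\cosh^{-2}(\Gamma_m/2)$, and the Lyapunov exponents are $\alpha_m=\lim_{L\to\infty}\Gamma_m/2L$. Wires without transverse structure are described by the Dorokhov-Mello-Pereyra-Kumar (DMPK) equation \cite{Dor82,MPK}. In the insulating regime it gives independent Gaussian fluctuations of the $\Gamma_m$.

For wires with transverse structure, Endesfelder \cite{End} extended work of Dorokhov \cite{Dor83} and of Kree and Schmid \cite{KS}. Assuming spectral properties of a Fokker-Planck operator, he obtained
\begin{equation}\label{clt}
\bar\Omega_L\equiv\frac{\Gamma(L)-2\alpha L}{\sqrt L}\ \longrightarrow\ {\cal N}(0,2\cA)\qquad(L\to\infty,\ N\text{ fixed}),
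\end{equation}
and expressed $\cA$ through the stationary distribution of the eigenvectors of $TT^\dagger$. We always take $\cA$ symmetric. This result does not say how long a wide wire has to be before it applies. It also leaves open the form of $\cA$ at large $N$. The conclusion of Ref.~\cite{End} suggests that the correlations might disappear in this limit, so that $\cA$ becomes diagonal.

At fixed $N$ the rigorous theory is well developed. It contains the central limit theorem with a nondegenerate covariance \cite{Tut,GG,BQ}, Berry--Esseen bounds for norms \cite{LP,CDMP,CSXZ}, and local limit theorems \cite{GQX}. The constants in these theorems are not controlled as $N$ grows. Hanin and Paouris \cite{HP} obtained a normal approximation with polynomial dependence on the dimension for products of Ginibre matrices, which are isotropic. Drogin \cite{Dro} proved that the Lyapunov gaps of the block Anderson model with GOE blocks are at least of order $1/N$, and Grabsch \cite{Gra} computed all exponents for an isotropic white noise potential. These two works concern the exponents rather than their fluctuations, and their noise couples all channels. For the Anderson strip, Binder, Goldstein, and Voda \cite{BGV} used Cartan's estimate and variance bounds to obtain width-dependent estimates on the localization length and on the sum of the exponents. We know of no error bound for (\ref{clt}) that is polynomial in $N$ for a wire with short-range coupling.

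Our main result, Theorem~\ref{thm1}, is such a bound. Under conditions (C1) and (C2) below, which allow nearest-neighbour coupling on any connected cross section, the Wasserstein error in (\ref{clt}) is at most
\[
N^{7/2}L^{-1/2}\ \ \text{(random phase models)},\qquad N^{9/2}L^{-1/2}\ \ \text{(Hamiltonian model)},
\]
up to logarithmic factors. No estimate of a spectral gap or a Lyapunov gap is needed. For random phase models, Theorem~\ref{thm2} bounds $\cA$ from below. With backscattering inside each channel this gives a Kolmogorov error $N^4L^{-1/2}$ for $\ln g$, again up to logarithms. Theorem~\ref{thm3} treats Mello--Tomsovic wires which also have strong forward scattering between all channels. In these wires a positive fraction of the exponents stay correlated, so the suggestion of Ref.~\cite{End} does not hold in general.

The models are defined in Sec.~\ref{models}. In Sec.~\ref{langevin} we approximate $\Gamma$ by a martingale, and in Sec.~\ref{limit} we deduce the error bound. Section~\ref{param} deals with $\cA$ and the conductance, and Sec.~\ref{special} with strong forward scattering.

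The technical work is collected in four appendices. Appendices~\ref{steer} and \ref{small} show that the minors of a short segment are rarely small. Appendix~\ref{lind} contains the normal approximation of the martingale, and Appendix~\ref{grad} a gradient estimate. The letter $C$ denotes absolute constants. For a random variable we write $Y=\cO(b)$ if $\Pr(|Y|>Cbt)\le Ce^{-t}$ for all $t\ge1$. Equivalently, $(\EE|Y|^p)^{1/p}\le Cpb$ for all $p\ge2$. All sums are written out.

\section{Hamiltonian and random phase models}\label{models}

By time-reversal symmetry, $T$ preserves the vectors $(\psi,\bar\psi)$. We may therefore let it act on $\psi\in\mathbb C^N=\RR^{2N}$. It is then an element of $G=Sp(2N,\RR)$ with singular values $e^{\pm\Gamma_m/2}$, and $\|T^{-1}\|=\|T\|$. The Lie algebra of $G$ consists of the maps
\[
X=(A,B):\ \psi\mapsto A\psi+B\bar\psi,\qquad A^\dagger=-A,\quad B^T=B .
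\]
Here $A$ describes forward scattering and $B$ backscattering. All our models are Stratonovich equations
\begin{equation}\label{sde}
dT_x=X_0T_x\,dx+\sum_{a\ge1}X_aT_x\circ dW_a(x),\qquad T_0=1,
\end{equation}
with independent standard Brownian motions $W_a$. Let $e_{mn}$ be the matrix units, and put $S_{mm}=e_{mm}$ and $S_{mn}=e_{mn}+e_{nm}$ for $m<n$. The mean free paths below are symmetric in $m,n$ and may be infinite.

The {\em Hamiltonian model} of Ref.~\cite{End} consists of $N$ continuous chains with wave number $k$, coupled by a real symmetric white noise potential. Absorbing the free phase $e^{ikx}$ into $\psi$ does not change $\Gamma$ and gives
\[
X_0=(ik,0),\qquad X_a=l_{mn}^{-1/2}(-iS_{mn},-iS_{mn}),\quad a=(m,n),\ m\le n .
\]
In this model $l^f_{mn}=l^b_{mn}=l_{mn}$.

In the two {\em random phase models}, $X_0=0$ and each $X_a$ has the form $(A_a,0)$ or $(0,B_a)$. The $B_a$ are the pairs
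\[
(2l^b_{mn})^{-1/2}S_{mn},\qquad i(2l^b_{mn})^{-1/2}S_{mn}\qquad(m\le n).
\]
In the first model the $A_a$ are $i(l^f_{mn})^{-1/2}S_{mn}$, $m\le n$. For $l^f=l^b$ this is the weak disorder form of the Hamiltonian model \cite{End}. In the model of Mello and Tomsovic \cite{MT}, each of these matrices with $m<n$ is replaced by the pair $i(2l^f_{mn})^{-1/2}S_{mn}$, $(2l^f_{mn})^{-1/2}(e_{mn}-e_{nm})$.

Fix $0<\delta\le1$. We use three conditions.
\begin{itemize}
\item[(C1)] $\sum_n1/l^f_{mn}\le1$ and $\sum_n1/l^b_{mn}\le1$ for every $m$.
\item[(C2)] $1/l^f_{mm}\ge\delta/N$ for every $m$, and the pairs with $1/l^f_{mn}\ge\delta/N$, called links, form a connected graph on the channels. In the Hamiltonian model, also $\delta\le k\le1/\delta$.
\item[(C3)] $1/l^b_{mm}\ge\delta$ for every $m$.
\end{itemize}
Condition (C1) is a choice of the unit of length. Conditions (C1) and (C2) are assumed throughout, and (C3) only where stated. Strips and bars with fixed on-site and nearest-neighbour rates satisfy all three with $\delta$ independent of $N$. We set
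\[
K=R\ln(2N/\delta),\qquad R=\begin{cases}N^2&\text{for the random phase models,}\\ N^3&\text{for the Hamiltonian model.}\end{cases}
\]
It\^o's formula and (C1) give $\EE\tr T_x^TT_x\le2Ne^{4x}$. Hence
\begin{equation}\label{norm}
\ln\|T_x\|=\cO(\ln2N),\qquad0\le x\le1 .
\end{equation}

\section{Langevin equations and martingale approximation}\label{langevin}

A unitary matrix $u$ with columns $u_m$ determines a flag $\zeta$ of isotropic subspaces
\[
V_j=\operatorname{span}_\RR(u_N,\dots,u_{N-j+1}),\qquad0\le j\le N .
\]
These flags form the compact manifold $\cF=U(N)/\{\pm1\}^N$, on which $G$ acts. We call $v_j=u_N\wedge\dots\wedge u_{N-j+1}\in\wedge^j\RR^{2N}$ a $j$-frame. The group $U(N)$ is transitive on $j$-frames, and $G$ maps frames to multiples of frames. For $Q\in G$ define $\sigma(Q,\zeta)\in\RR^N$ by
\[
\sum_{m>N-j}\sigma_m(Q,\zeta)=2\ln|(\wedge^jQ)v_j| .
\]
This is to be compared with $\sum_{m>N-j}\Gamma_m(L)=2\ln\|\wedge^jT_L\|$. Unlike $\Gamma$, it is additive:
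\begin{equation}\label{cocycle}
\sigma(Q'Q,\zeta)=\sigma(Q',Q\zeta)+\sigma(Q,\zeta).
\end{equation}

We write $Xf$ for the derivative of $f$ along the action of $e^{tX}$ at $t=0$, and $s_m$ for the corresponding derivative of $\sigma_m(e^{tX},\zeta)$. For $X=(A,B)$ and $E=u^\dagger B\bar u$,
\begin{equation}\label{flow}
Xu=Au+uP,\qquad s_m=2\re E_{mm},
\end{equation}
where $P$ is antihermitian with $P_{mn}=E_{mn}$ for $m<n$ and $P_{mm}=i\operatorname{Im}E_{mm}$. Indeed, $E-P$ is real and lower triangular, so it preserves the flag and its diagonal gives the change of the volumes. Equation (\ref{flow}) is the simplified Langevin equation of Ref.~\cite{End}, which is thus exact for $\sigma$. The error made in replacing $\Gamma$ by $\sigma$ is controlled by the following lemma, proved in Appendices~\ref{steer} and \ref{small}.

\begin{lemma}\label{lem1}
For $1\le j\le N$ and all $j$-frames $v,w$, $\ \ln|(w,(\wedge^jT_1)v)|=\cO(K)$.
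\end{lemma}

For $L\ge1$ write $T_L=QT_1$ with $Q$ independent of $T_1$. The polar decomposition of $Q$ provides a frame $w$ such that $|(\wedge^jQ)\omega|\ge\|\wedge^jQ\|\,|(w,\omega)|$ for all $\omega$. Therefore
\[
1\ge\frac{|(\wedge^jT_L)v_j|}{\|\wedge^jT_L\|}\ge\frac{|(w,(\wedge^jT_1)v_j)|}{\|T_1\|^N}.
\]
For $L\le1$ the same ratio is at least $\|T_L\|^{-2N}$. We condition on $Q$, apply Lemma~\ref{lem1} and (\ref{norm}), and take differences in $j$. This yields
\begin{equation}\label{close}
\sigma_m(T_L,\zeta)=\Gamma_m(L)+\cO(K)\qquad\text{for all }L,\ m,\ \zeta .
\end{equation}

Let $\cP_x$ be the transition semigroup of $\zeta_x=T_x\zeta_0$. By compactness it has a stationary distribution $q$, and we denote averages over $q$ by $\langle\cdot\rangle$. By (\ref{cocycle}), $\langle\EE\sigma(T_n,\cdot)\rangle$ is linear in the integer $n$, and by (\ref{close}) it equals $2\alpha n$. Equation (\ref{close}) then shows that the components of $\phi^{(n)}=\EE\sigma(T_n,\cdot)-2\alpha n$ are bounded by $CK$ everywhere. Moreover $\phi^{(n+1)}=\phi^{(1)}+\cP_1\phi^{(n)}$. A weak limit point $\phi$ in $L^2(q)$ of the Ces\`aro means of the $\phi^{(n)}$ therefore satisfies $\phi=\phi^{(1)}+\cP_1\phi$ almost everywhere. We choose a version with $|\phi_m|\le CK$. For $q$-almost every $\zeta$,
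\begin{equation}\label{mart}
M^\zeta_n=\sigma(T_n,\zeta)-2\alpha n+\phi(T_n\zeta)-\phi(\zeta)
\end{equation}
is a martingale. We omit the superscript when $\zeta$ has distribution $q$ and is independent of the noise. The increments are then stationary. By (\ref{norm}) and (\ref{close}), in each component,
\begin{equation}\label{approx}
M_1=\cO(K),\qquad M^\zeta_n-M^{\zeta'}_n=\cO(K),\qquad\Gamma(L)-2\alpha L=M_{\lfloor L\rfloor}+\cO(K).
\end{equation}
In the second relation the two martingales are driven by the same noise. The third shows that the covariance of $\bar\Omega_L$ converges to $2\cA\equiv\EE M_1M_1^T$.

\section{The approach to the limiting distribution}\label{limit}

Let $d_W(Y,Y')$ be the supremum of $|\EE f(Y)-\EE f(Y')|$ over functions with Euclidean Lipschitz constant one. Let $d_{\rm Kol}(Y)$ be the largest difference between the distribution function of $Y$ and the standard normal one. For $c\in\RR^N$ put $\varsigma(c)^2=2c^T\cA c$ and $|c|_1=\sum_m|c_m|$.

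\begin{theorem}\label{thm1}
Consider any of the three models under (C1) and (C2). For all $N\ge1$ and $L>0$,
\begin{equation}\label{W}
d_W\big(\bar\Omega_L,{\cal N}(0,2\cA)\big)\le CN^{3/2}K\,\frac{\ln^2(2+L)}{\sqrt L}.
\end{equation}
If $\varsigma(c)>0$, then
\begin{equation}\label{Kol}
d_{\rm Kol}\Big(\frac{c\cdot\bar\Omega_L}{\varsigma(c)}\Big)\le\frac{CK|c|_1}{\varsigma(c)}\,\frac{\ln^2(2+L)}{\sqrt L}.
\end{equation}
For $c=e_1$ the second bound also holds with $-\ln g$ in place of $\Gamma_1$.
\end{theorem}

The proof uses the next lemma, which is established in Appendix~\ref{lind}. It requires neither mixing nor a lower bound on the covariance.

\begin{lemma}\label{lem2}
Let $M$ now denote the image of (\ref{mart}) under a linear map into $\RR^p$. Suppose that $|M_1|=\cO(b)$ and $\EE|M^\zeta_n-M^{\zeta'}_n|^2\le b^2$ for all $n,\zeta,\zeta'$. If $Z$ is a centered Gaussian vector with the covariance of $M_1$, then
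\[
d_W(M_n,\sqrt nZ)\le Cpb\ln^2(2+n).
\]
\end{lemma}

For the identity map, (\ref{approx}) allows $p=N$ and $b=C\sqrt NK$. Replacing $M_{\lfloor L\rfloor}$ by $\Gamma(L)-2\alpha L$, and $\sqrt{\lfloor L\rfloor}Z$ by $\sqrt LZ$, costs at most $Cb$. This proves (\ref{W}).

For a linear form we take $p=1$ and $b=CK|c|_1$. Then $Y_L=c\cdot(\Gamma(L)-2\alpha L)$ is within $d=Cb\ln^2(2+L)$ of ${\cal N}(0,\varsigma^2L)$ in the metric $d_W$. Cut the wire into halves and use (\ref{cocycle}). We apply (\ref{close}) to the whole wire and to both halves, to the second half conditionally on the first. This gives
\[
Y_L=Y'+Y''+\cO(b),
\]
with independent copies $Y',Y''$ of $Y_{L/2}$.

We now use a simple form of Mattner's convolution inequality \cite{Mat}. Choose independent couplings $(Y',Z')$ and $(Y'',Z'')$ with centered Gaussians of variance $\varsigma^2L/2$, such that $\EE|Y'-Z'|=\EE|Y''-Z''|\le d$. If exactly one of $Y'+Y''$ and $Z'+Z''$ is at most $t$, then
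\[
|Z'+Z''-t|\le2|Y'-Z'|\quad\text{or}\quad|Z'+Z''-t|\le2|Y''-Z''| .
\]
Conditioning on $(Y',Z')$ and using the bounded density of $Z''$ shows that the first event has probability at most $Cd/(\varsigma\sqrt L)$. The second is treated in the same way. The remainder $\cO(b)$ exceeds $Cb\ln(2+L)$ with probability at most $C/(2+L)$. Since $\varsigma\le Cb$, (\ref{Kol}) follows. Finally, $e^{-\Gamma_1}\le g\le4Ne^{-\Gamma_1}$, so $\ln g+\Gamma_1$ can be included in the remainder. This completes the proof of Theorem~\ref{thm1}.

\section{The covariance matrix and the conductance}\label{param}

To apply (\ref{Kol}) we need a lower bound on the variance.

\begin{theorem}\label{thm2}
Consider a random phase model under (C1)--(C3). For all $c\in\RR^N$,
\begin{equation}\label{tur}
c^T\cA c\ge\frac{2(c\cdot\alpha)^2}{\sum_mm\alpha_m}.
\end{equation}
If all $c_m\ge0$, then $\varsigma(c)\ge\delta|c|_1/N^2$. In particular,
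\begin{equation}\label{cond}
d_{\rm Kol}\Big(\frac{\ln g+2\alpha_1L}{\sqrt{2\cA_{11}L}}\Big)\le\frac{CN^4\ln(2N/\delta)}{\delta}\,\frac{\ln^2(2+L)}{\sqrt L}.
\end{equation}
Furthermore,
\begin{equation}\label{sum}
\sum_{m,n}\cA_{mn}\ge\delta^3N/36 .
\end{equation}
\end{theorem}

The Equivalent Channel Model has $\alpha_m=m/[l^b(N+1)]$, and $\cA$ is $2/[l^b(N+1)]$ times the identity \cite{End}. It gives equality in (\ref{tur}) for $c_m=m$, so the constant there is optimal.

By (C2) the forward noise generates the Lie algebra of $U(N)$. The generator $\cL=\frac12\sum_aX_a^2$ is thus a H\"ormander sum of squares on the compact connected manifold $\cF$. We use the following standard consequences \cite{Hor,Bony,IK}. The distribution $q$ is unique and has a smooth positive density, also denoted by $q$. For smooth $f$, $\cP_xf$ converges to $\langle f\rangle$ uniformly and exponentially fast, and $\cL\phi=\langle f\rangle-f$ has a smooth solution, unique up to a constant. No quantitative form of these facts is needed.

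Let $s_{am}$ and $E_a$ be the quantities in (\ref{flow}) for $X_a$. The It\^o drift of $\sigma_m$ is $b_m=\frac12\sum_aX_as_{am}$, and $\langle b_m\rangle=2\alpha_m$. Forward scattering does not contribute to $b_m$. For $X=(0,B)$ we have $XE_{mm}=2\sum_n\bar P_{nm}E_{nm}$, and the terms $E_{nm}^2$ cancel between $B$ and $iB$. This gives Dorokhov's formula \cite{Dor83,CB},
\begin{equation}\label{drift}
b_m=w_{mm}+2\sum_{n<m}w_{mn},\qquad w_{mn}=\sum_a|(E_a)_{mn}|^2 .
\end{equation}
Since $\sum_aB_aB_a^\dagger$ is diagonal with entries $\sum_n1/l^b_{mn}\le1$, we have $\sum_nw_{mn}\le1$. By (C3), $w_{11}\ge\delta\sum_n|u_{n1}|^4\ge\delta/N$. Hence
\begin{equation}\label{alphas}
\delta/2N\le\alpha_1\le\dots\le\alpha_N\le1 .
\end{equation}

From now on $\phi_m$ is a smooth solution of $\cL\phi_m=2\alpha_m-b_m$. By It\^o's formula, (\ref{mart}) becomes a continuous martingale in real $L$, with components $\sum_a\int\mu_{am}dW_a$, where $\mu_{am}=s_{am}+X_a\phi_m$. Therefore
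\begin{equation}\label{A}
2\cA_{mn}=\sum_a\langle\mu_{am}\mu_{an}\rangle ,
\end{equation}
which is the symmetrized formula of Ref.~\cite{End} written as a Gram matrix.

The Jacobian of $Q$ on $\cF$ with respect to the invariant measure of $U(N)$ is $\exp(-\sum_mm\sigma_m(Q,\zeta))$. This is the formula of Ref.~\cite{Hel}, Ch.~I, Lemma 5.19, specialized to $Sp(2N,\RR)$. Integration by parts thus reads
\[
\langle X_af\rangle=-\langle\rho_af\rangle,\qquad\rho_a=X_a\ln q-\sum_mms_{am}.
\]
It gives $\sum_a\langle\rho_aX_af\rangle=-2\langle\cL f\rangle=0$ for every smooth $f$, and $\sum_a\langle\rho_as_{am}\rangle=-4\alpha_m$. Taking $f=\phi_m$ and $f=\ln q$ we find
\[
\sum_a\langle\rho_a\mu_{am}\rangle=-4\alpha_m,\qquad\sum_a\langle\rho_a^2\rangle=4\sum_mm\alpha_m .
\]
The Cauchy--Schwarz inequality and (\ref{A}) now give (\ref{tur}). The second identity is a version of the known relation between Lyapunov exponents and Fisher information \cite{Bax,BBP}, and the use of Cauchy--Schwarz is modelled on the thermodynamic uncertainty relation \cite{BS,DG}. Inserting (\ref{alphas}) into (\ref{tur}) gives the bound on $\varsigma(c)$, and (\ref{cond}) follows from Theorem~\ref{thm1}.

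It remains to prove (\ref{sum}). By (\ref{drift}), $\sum_mb_m=\sum_{m,n}1/l^b_{mn}$ does not depend on $u$. Hence $\sum_m\phi_m$ is constant, and $\sum_m\mu_{am}=2\re\tr(B_a\bar r)$ with the unitary matrix $r=uu^T$. Keeping only the diagonal $B_a$ in (\ref{A}), we get
\[
\sum_{m,n}\cA_{mn}\ge\delta\sum_m\langle|r_{mm}|^2\rangle .
\]
Equation (\ref{flow}) implies $Xr=Ar-r\bar A+B-r\bar Br$, so that
\[
\cL r=\tfrac12\sum_a\big(A_a^2r-2A_ar\bar A_a+r\bar A_a^2\big)-\tfrac12\sum_a\big(B_a\bar B_ar+r\bar B_aB_a\big).
\]
By (C1) and Cauchy--Schwarz, $\|\cL r\|\le3$. The two noises of backscattering inside channel $m$ contribute $(1+|r_{mm}|^4)/l^b_{mm}\ge\delta$ to $\sum_a|X_ar_{mm}|^2$. Stationarity yields
\[
0=\langle\cL|r_{mm}|^2\rangle\ge\delta-6\langle|r_{mm}|\rangle .
\]
Thus $\langle|r_{mm}|^2\rangle\ge\delta^2/36$, and Theorem~\ref{thm2} is proved.

\section{Strong forward scattering as a special case}\label{special}

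The sum in (\ref{sum}) grows with $N$, whereas its DMPK value is bounded. We now exhibit wires in which the growth must come from the off-diagonal elements. Let $\kappa=\max_m\sum_n1/l^b_{mn}$. The positive constants $C_\delta$, $c_\delta$, $N_\delta$ depend only on $\delta$.

\begin{theorem}\label{thm3}
Consider the Mello--Tomsovic model under (C1)--(C3), and suppose that $1/l^f_{mn}\ge64\kappa/N$ for all $m,n$. For $N\ge N_\delta$,
\[
\sum_m\cA_{mm}\le C_\delta N^{2/3},\qquad\sum_{m\ne n}\cA_{mn}\ge c_\delta N .
\]
Moreover, for at least $c_\delta N$ indices $m$ there is an index $n\ne m$ with
\[
\frac{\cA_{mn}}{\sqrt{\cA_{mm}\cA_{nn}}}\ge c_\delta .
\]
\end{theorem}

An example which is symmetric under all permutations of the channels is $l^f_{mn}=N$ and $l^b_{mm}=64$, with backscattering into the same channel only, as in Ref.~\cite{CB}.

Fix $c\in\RR^N$ and let $G$ act on $\cF\times\RR$ by $Q(\zeta,y)=(Q\zeta,y+c\cdot\sigma(Q,\zeta))$. The symbols $X$, $\cL$, and $\cP_x$ now refer to this action. Give the Lie algebra the norm $|(A,B)|^2=\tr A^\dagger A+\tr B^\dagger B$, and define $\nabla f$ by $(\nabla f,X)=Xf$. We call $f$ admissible if it is smooth, invariant under $u\to e^{i\theta}u$, and polynomially bounded in $y$ together with its derivatives. Appendix~\ref{grad} proves the following estimate, in which $N$ does not appear.

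\begin{lemma}\label{lem3}
Under the assumptions of Theorem~\ref{thm3}, every admissible $f$ satisfies
\begin{equation}\label{ge}
|\nabla\cP_xf|^2\le e^{-8\kappa x}\cP_x|\nabla f|^2+8|c|^2\cP_x(\partial_yf)^2 .
\end{equation}
\end{lemma}

We draw two consequences. The $X_a$ are orthogonal and have norm at most one, so $\sum_a(X_af)^2\le|\nabla f|^2$. For admissible $f$ independent of $y$, this gives
\begin{equation}\label{poinc}
\var_q(\cP_xf)=\int_x^\infty\sum_a\langle(X_a\cP_{x'}f)^2\rangle\,dx'\le\frac{e^{-8\kappa x}}{8\kappa}\langle|\nabla f|^2\rangle ,
\end{equation}
where $\kappa\ge\delta$. Next, $F=y+c\cdot\phi$ is admissible, because $b_m$ and $\cL$ are invariant under the global phase. It satisfies $\cP_xF=F+\eta x$ with $\eta=2c\cdot\alpha$. Letting $x\to\infty$ in (\ref{ge}) and using (\ref{A}), we obtain
\begin{equation}\label{op}
|\nabla F|^2\le8|c|^2,\qquad\varsigma(c)^2\le8|c|^2 .
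\end{equation}
Since $|\nabla y|=2|c|$, (\ref{poinc}) also gives $\var_q(c\cdot\phi)\le C_\delta|c|^2$.

The main step is to show that a small mean spacing forces small fluctuations of the spacing:
\begin{equation}\label{gap}
\varsigma(e_{m+1}-e_m)^2\le C_\delta(\alpha_{m+1}-\alpha_m).
\end{equation}
Take $c=e_{m+1}-e_m$ and assume $\varsigma=\varsigma(c)>0$. Put $J_L=c\cdot\sigma(T_L,\zeta_0)$, and write $M_L$ for the scalar martingale $J_L-\eta L+c\cdot(\phi(\zeta_L)-\phi(\zeta_0))$. We bound $\EE|M_L|$ from both sides.

For the upper bound, rotate the columns $u_m,u_{m+1}$ of the initial flag by a real angle $\theta$. Only $V_j$ with $j=N-m$ changes. Let $\hat T$ be the map induced by $T_L$ from the Euclidean plane $V_{j+1}/V_{j-1}$ to its image. Then $e^{-J_L/2}=|\det\hat T|/|\hat Te_\theta|^2$, where $e_\theta$ is the rotating unit vector. This is the Jacobian of a circle diffeomorphism, as used in Refs.~\cite{Les,Dro}, so its average over $\theta$ is one. Let $\chi(y)=2\ln(1+e^{-y/2})\ge\max(-y,0)$. By Jensen's inequality the average of $\EE\chi(J_L)$ over $\theta$ is at most $2\ln2$. By (\ref{ge}) with $f=\chi(y)$, its derivative in $\theta$ is bounded by $C$. Hence $\EE\chi(J_L)\le C$ for every initial flag. Since $\EE M_L=0$ and $\eta\ge0$, the stationary process obeys
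\begin{equation}\label{up}
\EE|M_L|=2\EE\max(-M_L,0)\le2\eta L+C_\delta .
\end{equation}

For the lower bound we estimate the fourth moment. The quadratic variation of $M_L$ is $\int_0^L\nu(\zeta_x)dx$, where $\nu=\sum_a(X_aF)^2\le16$ and $\langle\nu\rangle=\varsigma^2$. Let $\Psi_x(\zeta)=\EE(M^\zeta_x)^2=\int_0^x\cP_{x'}\nu\,dx'$. For any constant $F_0$,
\[
\cP_x(F-F_0)^2=\Psi_x+(F+\eta x-F_0)^2 .
\]
At a given point choose $F_0$ so that the last term vanishes there. Its gradient then vanishes too, and (\ref{ge}) and (\ref{op}) give $|\nabla\Psi_x|^2\le C\Psi_x$ at that point. In particular $\langle|\nabla\Psi_x|^2\rangle\le C\varsigma^2$ for $x\le1$. For general $x$,
\[
\Psi_x=\sum_{0\le n<\lfloor x\rfloor}\cP_n\Psi_1+\cP_{\lfloor x\rfloor}\Psi_{x-\lfloor x\rfloor},
\]
so (\ref{poinc}) implies $\var_q\Psi_x\le C_\delta\varsigma^2$. Since also $\var_q\nu\le16\varsigma^2$,
\[
\var\int_0^L\nu(\zeta_x)\,dx=2\int_0^L\operatorname{cov}_q(\nu,\Psi_x)\,dx\le C_\delta\varsigma^2L .
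\]
The Burkholder--Davis--Gundy inequality gives $\EE M_L^4\le C_\delta(\varsigma^4L^2+\varsigma^2L)$. For $L=t^2/\varsigma^2$ with $t\ge1$, H\"older's inequality and (\ref{up}) lead to
\[
c_\delta t\le\frac{(\EE M_L^2)^{3/2}}{(\EE M_L^4)^{1/2}}\le\EE|M_L|\le\frac{2\eta t^2}{\varsigma^2}+C_\delta .
\]
Choosing $t$ large in terms of $\delta$ proves (\ref{gap}).

Summing (\ref{gap}) over $m$ and using (\ref{alphas}), we get
\begin{equation}\label{dir}
\sum_{m<N}\varsigma(e_{m+1}-e_m)^2=2\tr(\cA\Delta)\le C_\delta ,
\end{equation}
where $\Delta$ is the Laplacian of the path $1,\dots,N$. Its eigenvalues are $4\sin^2(\pi j/2N)\ge4j^2/N^2$ for $0\le j<N$. We evaluate $\tr\cA$ in its eigenbasis, using (\ref{op}) for $j\le N^{2/3}$ and (\ref{dir}) for the other $j$. This gives $\tr\cA\le C_\delta N^{2/3}$, and the off-diagonal bound follows from (\ref{sum}).

Finally, let $0<\varrho\le1/2$, and let $I$ be the set of $m$ whose correlation coefficient with every other index is below $\varrho$. These coefficients are defined because $\cA_{mm}>0$ by Theorem~\ref{thm2}. For $m\in I$ and a neighbour $n=m\pm1$ we have $\varsigma(e_m-e_n)^2\ge\varsigma(e_m)^2/2$. So (\ref{dir}) gives $\sum_{m\in I}\varsigma(e_m)^2\le C_\delta$, and the indicator vector of $I$ satisfies
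\[
\varsigma(1_I)^2\le\sum_{m\in I}\varsigma(e_m)^2+\varrho\Big(\sum_{m\in I}\varsigma(e_m)\Big)^2\le C_\delta(1+\varrho N).
\]
Take $\varrho$ small and $N$ large in terms of $\delta$. Then (\ref{sum}) and the triangle inequality for $\varsigma$ force $\varsigma(1_{I^c})^2\ge c_\delta N$. By (\ref{op}), $|I^c|\ge c_\delta N/8$. This proves Theorem~\ref{thm3}.

\section{Conclusion}

Under (C1) and (C2), the Gaussian law (\ref{clt}) holds in the Wasserstein metric at lengths polynomial in the channel number, whatever the shape of the cross section. For random phase models with (C3), the same is true of the log-normal law of the conductance in the Kolmogorov metric. In the wires of Theorem~\ref{thm3}, the limiting covariance does not become diagonal.

Several questions remain. We do not expect the powers of $N$ to be optimal, and our bounds contain a factor $\ln^2L$ which is absent from the known Berry--Esseen bounds at fixed $N$. We have no polynomial lower bound on $\varsigma(c)$ for arbitrary $c$ of mixed sign, or for the Hamiltonian model. Theorem~\ref{thm3} does not locate the correlated exponents in the spectrum, and it uses long-range forward scattering. For short-range random phase wires with (C3), the bound (\ref{sum}) holds, but we have not proved (\ref{gap}).

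\appendix

\section{Steering a short segment}\label{steer}

Let $\|\cdot\|_1$ be the trace norm. Let $U\in U(N)$ and $0<\epsilon\le(\delta/2N)^{C_0}$, where $C_0$ is a large absolute constant. We construct a length $\ell\le1$, a matrix $D\in G$ with $\|D\|\le\epsilon^{-1/2}$, both independent of $U$, and real piecewise constant functions $h_a$ on $[0,\ell]$. With $\tilde X=DXD^{-1}$ and $Y(x)=\sum_ah_a(x)\tilde X_a$, they satisfy
\begin{equation}\label{s1}
\sum_a\int_0^\ell h_a^2\le\epsilon^{-4},\qquad\ell\sum_{a\ge1}\|\tilde X_a\|_1^2\le CN\epsilon,\qquad\int_0^\ell\big(\|\tilde X_0\|_1+\|Y\|_1\big)\le CR .
\end{equation}
In addition, the propagator $\Phi$ of $\tilde X_0+Y(x)$ satisfies, for all $j$,
\begin{equation}\label{s2}
\|\wedge^j\Phi(x,x')\|\le C,\qquad\|\wedge^j\Phi(\ell,0)-\wedge^jU\|\le1/4 .
\end{equation}

First, $U$ is a product of at most $N^2$ gates, by which we mean unitary matrices acting on one channel or on two linked channels. To see this, take a leaf $m$ of a spanning tree. Working towards $m$, we rotate column $m$ of $U$ into $e_m$ with $N-1$ gates. Then we remove $m$ and repeat.

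In the random phase models take $\ell=\epsilon$ and $D=1$. By the Euler angle decomposition, each gate is a product of a bounded number of factors $\exp(i\theta S_{mn})$, with $|\theta|\le2\pi$ and with $m=n$ or $\{m,n\}$ a link. We run these factors one after another on intervals of equal length. Then $\Phi$ is unitary and $\Phi(\ell,0)=U$. Also $\int\|Y\|_1\le CN^2$, and (C2) gives $\sum_a\int h_a^2\le CN^5/(\delta\epsilon)$. Each $X_a$ has rank at most four, so (C1) gives $\sum_{a\ge1}\|X_a\|_1^2\le CN$. This proves (\ref{s1}) and (\ref{s2}).

In the Hamiltonian model write $\psi=p+ip'$ and take $D(p,p')=(\epsilon^{-1/2}p,\epsilon^{1/2}p')$. Then $\tilde X_a=\epsilon X_a$ for $a\ge1$. In the variable $\tau=kx/\epsilon$, the controlled equation is
\[
dp/d\tau=-p',\qquad dp'/d\tau=(\epsilon^2+S(\tau))p,\qquad S=-\frac{2\epsilon^2}{k}\sum_{m\le n}h_{mn}l_{mn}^{-1/2}S_{mn}.
\]
The choice $S=(1-\epsilon^2)1$ produces the rotation $e^{i\tau}$. We add pulses $S'/\eta$ of duration $\eta$, where $S'$ is real symmetric and supported on the channels of one gate. In the rotating frame a pulse acts on these channels only. Up to $O(\eta)$, it is a lower triangular symplectic shear if it starts at $\tau\in2\pi\mathbb Z$, and an upper one if it starts a quarter period later.

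The shears generate $Sp(2,\RR)$ and $Sp(4,\RR)$. By Baire's theorem and compactness, every gate is a product of a bounded number of bounded shears. Each gate is thus realized in a fixed number of full periods, with an error $O(\eta)$ confined to its own channels. The error remains $O(\eta)$ on $\wedge^j$, since the exterior power of a block of size at most four, extended by the identity, is a direct sum of exterior powers of that block. Taking $\eta$ to be a small constant times $N^{-2}$ gives (\ref{s2}).

After padding with identity gates, the total duration in $\tau$ is a fixed multiple of $N^2$, so $\ell\le CN^2\epsilon/\delta\le1$. The last integral in (\ref{s1}) is at most $CN^3$. Finally, $\sum_a\int h_a^2\,dx\le CN^5\delta^{-2}\epsilon^{-3}\le\epsilon^{-4}$.

\section{The minors of a short segment}\label{small}

We prove Lemma~\ref{lem1}. The upper tail follows from (\ref{norm}). For the lower tail we use the following consequence of Cartan's estimate (Ref.~\cite{Lev}, Lecture 11, Theorem 4). Let $f$ be entire, with $|f(1)|\ge1/2$ and $|f|\le e^H$ on $|z-1|\le6$, where $H\ge1$. Then for $t'\ge1$ the set of $z\in[0,1]$ with $|f(z)|<e^{-CHt'}$ has length at most $e^{-t'}$.

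Fix $t\ge1$ and put $\epsilon=e^{-2t}(\delta/2N)^{C_0}$. Given frames $v',w'$, choose $U$ with $(\wedge^jU)v'=w'$ and apply Appendix~\ref{steer}. Let $T^z$ solve (\ref{sde}) with $dW_a$ replaced by $dW_a+zh_a\,dx$. By variation of constants, $T^z$ is almost surely entire in $z$. Put
\[
V^z_x=\wedge^j(DT^z_xD^{-1})v',\qquad f(z)=(w',V^z_\ell),
\]
with the scalar product extended linearly in its second argument.

The infinitesimal action $\hat X$ of $\tilde X$ on $\wedge^j$ has norm at most $\|\tilde X\|_1$. Indeed, a rank one matrix acts as a contraction followed by an exterior multiplication. The It\^o equation for $V^z$ is
\[
dV^z=\Big(\hat X_0+z\hat Y+\tfrac12\sum_{a\ge1}\hat X_a^2\Big)V^z\,dx+\sum_{a\ge1}\hat X_aV^z\,dW_a .
\]
By (\ref{s1}), $\Theta=\ell\sum_{a\ge1}\|\hat X_a\|^2$ is at most a small constant times $e^{-2t}$.

For $z=1$, Duhamel's formula and (\ref{s2}) give $\EE|V^1_\ell-\wedge^j\Phi(\ell,0)v'|^2\le C\Theta$. Hence $|f(1)|\ge1/2$ except with probability $Ce^{-2t}$. For $|z|\le8$, It\^o's formula and Gronwall's lemma give
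\[
\EE|V^z_\ell|^{2t}\le\exp(CtR+Ct^2\Theta)\le e^{CtR}.
\]
Since $|f|^{2t}$ is subharmonic, its maximum on $|z-1|\le6$ is bounded by its integral over $|z|\le8$. Markov's inequality then shows that $|f|\le e^{CR}$ on $|z-1|\le6$, except with probability $Ce^{-2t}$.

Apply Cartan's estimate with $t'=2t+2\ln(1/\epsilon)$, and put $\lambda=e^{-CRt'}$. By Fubini's theorem,
\[
\epsilon^{-2}\int_0^{\epsilon^2}\Pr(|f(z)|<\lambda)\,dz\le Ce^{-2t}.
\]
For $0\le z\le\epsilon^2$ the shift $zh$ has $L^2$ norm at most one. The Cameron--Martin formula and Cauchy--Schwarz therefore give
\[
\Pr(|f(0)|<\lambda)^2\le e\,\Pr(|f(z)|<\lambda).
\]
Consequently $\Pr(|f(0)|<\lambda)\le Ce^{-t}$, where $\lambda\ge e^{-CKt}$.

Now write $T_1=QT_\ell$ with $Q$ independent of $T_\ell$, and condition on $Q$. Let $v'$ and $w'$ be the normalizations of $(\wedge^jD)v$ and $\wedge^j((QD^{-1})^T)w$. They are frames, and
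\[
|(w,(\wedge^jT_1)v)|\ge\epsilon^N\|Q\|^{-N}|f(0)| .
\]
By (\ref{norm}), the right side is at least $e^{-CKt}$ except with probability $Ce^{-t}$. This proves the lemma.

\section{Normal approximation of the martingale}\label{lind}

We prove Lemma~\ref{lem2} by Lindeberg's method with a dyadic decomposition, as used in one dimension by Dedecker, Merlev\`ede, and Rio \cite{DMR}. Let $\Sigma$ be the covariance of $Z$. The martingale stays in the range of $\Sigma$, so we may assume that $\Sigma$ is invertible. Put $|a|_*=|\Sigma^{-1/2}a|$. Then $\EE|M_n|_*^2=pn$ and $|Z|=\cO(b)$. We take $Z$ independent of the wire.

Let $f$ have Lipschitz constant one, and set $f_i(x)=\EE f(x+\sqrt{n-i}\,Z)$ for $-1\le i<n$. We let one derivative act on $f$ and the others on the Gaussian density. This gives
\begin{equation}\label{der}
|f_i''[a,a']|\le\frac{C|a||a'|_*}{\sqrt{n-i}},\qquad|f_i'''[a,a',a'']|\le\frac{C|a||a'|_*|a''|_*}{n-i}.
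\end{equation}
With $d_i=M_{i+1}-M_i$,
\[
\EE f(M_n+Z)-\EE f(\sqrt{n+1}\,Z)=\sum_{i=0}^{n-1}\EE\big[f_i(M_i+d_i)-f_i(M_i+Z)\big].
\]
The left side differs from $\EE f(M_n)-\EE f(\sqrt nZ)$ by at most $Cb$.

Expand the right side to second order. The linear terms have mean zero. For $d=d_i$ or $d=Z$, the remainder is at most $C|d||d|_*^2/(n-i)$, and also at most $C|d|(1+|d|_*)$. We use the first bound when $|d|\le Cb\ln(2+n)$. Otherwise we use the second, together with Cauchy--Schwarz and the exponential tail of $|d|$. The remainders then sum to at most $Cpb\ln^2(2+n)$.

It remains to bound $\sum_i\EE\tr H_i(d_id_i^T-\Sigma)$, where $H_i=f_i''(M_i)$. For $1\le j<n$ let $\ell=\ell(j)$ be the largest power of two dividing $j$, and put $\ell'=\min(\ell,n-j)$ and $\Delta_j=H_j-H_{j-\ell}$. Removing the binary digits of $i$ one at a time, starting with the lowest, shows that $H_i-H_0$ is the sum of the $\Delta_j$ with $j\le i<j+\ell(j)$. Since $H_0$ is deterministic, our sum equals $\sum_jI_j$, with
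\[
I_j=\EE\tr\Big(\Delta_j\sum_{i=j}^{j+\ell'-1}(d_id_i^T-\Sigma)\Big).
\]

Let $M'$ be the increment of the martingale over $[j,j+\ell']$. Let $M''$ be the increment produced by the same noise from an independent stationary flag. Given the past up to $j$, the inner sum has the same mean as $M'M'^T-M''M''^T$. Since $\Delta_j$ is symmetric,
\[
I_j=\EE\,\Delta_j[M'-M'',M'+M''] .
\]
Put $\|\Delta_j\|_*=\sup|\Delta_j[a,a']|/(|a||a'|_*)$. The conditional second moment of $|M'-M''|$ is at most $b^2$. Two applications of Cauchy--Schwarz give
\[
|I_j|\le2b\sqrt{p\ell'}\,\big(\EE\|\Delta_j\|_*^2\big)^{1/2}.
\]
Now $f_{j-\ell}(x)=\EE f_j(x+\sqrt\ell Z)$, so (\ref{der}) implies
\[
\|\Delta_j\|_*\le C\min\Big\{\frac1{\sqrt{n-j}},\ \frac{|M_j-M_{j-\ell}|_*+\sqrt{p\ell}}{n-j}\Big\}.
\]
Hence $|I_j|\le Cpb\min\{1,\ell/(n-j)\}$. For fixed $\ell$ the index $j$ runs over odd multiples of $\ell$, and these terms sum to at most $Cpb\ln(2+n)$. There are at most $C\ln(2+n)$ values of $\ell$, which proves the lemma.

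\section{The gradient estimate}\label{grad}

We prove Lemma~\ref{lem3} by the method of Bakry and \'Emery \cite{BE}. A global phase rotates each pair $B_a,iB_a$ into itself and so commutes with $\cL$. Since $T_x$ has moments of all orders, $\cP_x$ preserves admissibility and the differentiations below are justified.

Let $\nabla'f$ be the $A$ component of $\nabla f$. It is traceless by phase invariance. By (\ref{flow}),
\[
Xf=(\nabla'f,A+uPu^\dagger)+2\,\partial_yf\sum_mc_m\re E_{mm}.
\]
The map $B\mapsto(P,(\re E_{mm})_m)$ is an isometry onto the direct sum of the antihermitian matrices and $\RR^N$. Therefore
\begin{equation}\label{split}
|\nabla f|^2=2|\nabla'f|^2+4|c|^2(\partial_yf)^2 .
\end{equation}

Fix $X$, and write $v=\nabla f$ and $J=(\operatorname{ad}X)^T$. Commuting derivatives gives $\nabla Xf=Xv+Jv$, where $Xv$ is the derivative of $v$. Hence
\[
\tfrac12X^2|v|^2-(v,\nabla X^2f)=|Xv-J^Tv|^2-|J^Tv|^2-(v,J^2v).
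\]
For $X=(A,0)$, $J$ is antisymmetric and the right side equals $|\nabla Xf|^2$. For $X=(0,B)$, $J$ is symmetric and the right side is at least $-2|[X,v]|^2$. The backscattering generators are symmetric matrices whose squares sum to at most $\kappa$. Thus $\sum|[X_a,v]|^2\le4\kappa|v|^2$ over these generators, and together they contribute at least $-8\kappa|\nabla f|^2$.

In the Mello--Tomsovic model the forward generators are $(l^f_{mn})^{-1/2}$ times the elements $Z_i$ of an orthonormal basis of antihermitian matrices. For traceless $A$ we have $\sum_i|[Z_i,A]|^2=2N|A|^2$. It follows that
\[
\sum_i|\nabla Z_if|^2\ge\sum_{i,j}(Z_jZ_if)^2\ge\frac14\sum_{i,j}([Z_i,Z_j]f)^2=\frac N2|\nabla'f|^2 .
\]
By assumption, the forward generators therefore contribute at least $32\kappa|\nabla'f|^2$. With (\ref{split}) we arrive at
\[
\cL|\nabla f|^2-2(\nabla f,\nabla\cL f)\ge8\kappa|\nabla f|^2-64\kappa|c|^2(\partial_yf)^2 .
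\]

Apply this to $\cP_{x-s}f$ and put $\Xi(s)=\cP_s|\nabla\cP_{x-s}f|^2$. The derivative $\partial_y$ commutes with the semigroup, so Jensen's inequality gives
\[
\Xi'(s)\ge8\kappa\,\Xi(s)-64\kappa|c|^2\cP_x(\partial_yf)^2 .
\]
Multiplying by $e^{-8\kappa s}$ and integrating from $0$ to $x$ yields (\ref{ge}).

\end{document}
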